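\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\MarginSort}{\mathrm{MarginSort}}

\title{MarginSort and the price of cache-obliviousness\\ for sorting networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sorting networks in the cache-oblivious model with a tall cache of size $M\le n$ and blocks of size $B$.
If $M$ is known, a sorting network can sort $n$ items with the optimal $O(\frac nB\log_M n)$ IOs.
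We prove that this is impossible if $M$ is unknown: every sorting network, in every fixed evaluation order and memory layout, loses a factor $\Omega(\log\log n/\log\log\log n)$ for some $M$.
We give a non-uniform construction that matches this bound, and we determine the trade-off between the lost factor and the size of the network.
The lower bounds apply to programs that only swap and compare-exchange items at fixed addresses.
\end{abstract}

\section{Introduction}

This paper is about sorting networks in the cache-oblivious model of Frigo et al.~\cite{FLPR}.
An algorithm in that model pays for transfers of blocks of size $B$ between a cache of size $M$ and the external memory, and it knows neither parameter.
Under the {\em tall cache assumption} $M\ge B^2$, comparison sorting of $n\ge M$ items takes $\Theta(\frac nB\log_M n)$ transfers ({\em IOs}) whether or not the parameters are known~\cite{AV,FLPR}.

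Kouck\'y and Mat\v{e}jka~\cite{KM} attain this bound in expectation with SquareSort, which sorts the columns of a square matrix, transposes it, and sorts the columns again.
It is modeled on Leighton's ColumnSort~\cite{Leighton}.
The permutations in ColumnSort are fixed, so its recursion unfolds into a sorting network: it is deterministic, and its memory accesses reveal nothing about the data.
SquareSort gives this up and uses a {\em skew} transposition that depends on the data.
One may ask whether the skew is necessary, or whether some better system of fixed permutations and comparators is also optimal on all caches.
We show that no such system exists, and we determine how much is lost.
Throughout, $\log$ is to base two and
\[
\ell(n)=\frac{\log\log n}{\log\log\log n}.
\]

\begin{theorem}[Informal]\label{t-main}
For every $n$, some sorting network has a fixed evaluation that uses $O(\ell(n)\cdot\frac nB\log_M n)$ IOs on all tall caches with $M\le n$.
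For every sorting network and every fixed evaluation of it, there is an $M$ between $2^{\sqrt{\log n}}$ and $n$ for which it uses $\Omega(\ell(n)\cdot\frac nB\log_M n)$ IOs, whatever $B$ is.
\end{theorem}

Each single cache size does admit an optimal network (Corollary~\ref{c-aware}), so the factor $\ell(n)$ is the price of not knowing $M$.
We call the worst-case ratio to $\frac nB\log_M n$ the {\em overhead}.
Small overhead also costs comparisons.

\begin{theorem}[Informal]\label{t-trade}
For $\rho\ge\ell(n)$, the least size of a sorting network that has a fixed evaluation with overhead $O(\rho)$ on all tall caches is
$\Theta\bigl(n\log n\cdot(1+\frac{\log\log n}{\log\rho})\bigr)$.
\end{theorem}

Thus every network of size $O(n\log n)$, such as that of Ajtai, Koml\'os and Szemer\'edi (AKS)~\cite{AKS}, has overhead $(\log n)^{\Omega(1)}$ however it is scheduled.
The formal statements are Theorems~\ref{t-upper} and~\ref{t-lower}.
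Our networks are non-uniform, because some of their wirings come from the probabilistic method.
Our lower bounds do not cover data-oblivious algorithms that use randomness, copy items, or store the outcomes of comparisons.

Sorting with a fixed access pattern in external memory was advocated by Chaudhry and Cormen~\cite{CC}.
Goodrich and Mitzenmacher~\cite{GM} gave a deterministic cache-aware algorithm with $O(\frac nB\log^2_{M/B}\frac nB)$ IOs.
Randomized data-oblivious algorithms reach the optimal bound under mild assumptions on the cache~\cite{Goodrich}, even cache-obliviously~\cite{CGLS,RS}.
On the negative side, Brodal and Fagerberg~\cite{BF} separate cache-oblivious from cache-aware sorting when the cache is not tall, and Bender et al.~\cite{Bender} prove a constant-factor separation for searching.
Bilardi and Peserico~\cite{BP} construct particular computation graphs with no schedule that is good on all memory hierarchies.
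Our separation holds for tall caches and for all sorting networks at once.

The closest work concerns networks built from the shuffle and unshuffle permutations.
Leighton and Plaxton~\cite{LP} construct such sorting networks of depth $2^{O(\sqrt{\log\log n})}\log n$.
They yield overhead $2^{O(\sqrt{\log\log n})}$, the best bound for networks that we can extract from the literature.
Plaxton and Suel~\cite{PS00} prove that networks of that class need depth $\Omega(\ell(n)\log n)$.
Their bound is a special case of ours (Section~\ref{s-final}).
The main difficulty in the general case is that there are no layers and no hypercube dimensions to work with.
Some items may be nearly sorted before others are touched, and may then serve as pivots for the rest.

\subsection{Cache-oblivious analysis of sorting networks}

A {\em comparator program} for $n$ items is a fixed sequence of instructions, each naming two memory cells.
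A {\em swap} exchanges their contents.
A {\em comparison} puts the smaller content into the first cell and the larger into the second.
Initially $n$ consecutive cells hold the input, and every other cell holds a fixed constant $-\infty$ or $+\infty$.
At the end the input cells must hold the items in sorted order.
The program may depend arbitrarily on $n$, and fetching instructions is free.

The positions of the constants never depend on the input, so a comparison involving a constant acts as a fixed swap or does nothing.
The remaining comparisons form a sorting network on $n$ wires, where at any time each wire resides in a known cell.
Their number is the {\em size} of the program.
Hence a comparator program is a sorting network together with an evaluation order and a memory layout that may change over time.

An instruction can be executed only if both of its cells are in the cache.
The cache holds $M/B$ blocks, starts empty, and is managed optimally.
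A program has {\em overhead} $\rho$ if it makes at most $\rho\cdot\frac nB\log_M n$ IOs for all $B\ge1$ and all $M$ with $\max(4,B^2)\le M\le n$.

\subsection{Networks and modules}

A network {\em sorts} if its output is sorted when the wires are read in some fixed order.
So we may rename the wires freely between two parts of a network.
We use three standard facts; see~\cite[Section 5.3.4]{Knuth} for background.
\begin{itemize}
\item[(F1)] A network commutes with every non-decreasing map applied to the items. In particular, it sorts if it sorts all 0-1 inputs.
\item[(F2)] On distinct items, a sorting network directly compares every two items of consecutive ranks.
\item[(F3)] Applying a comparator to two real vectors does not increase their $\ell_1$ distance.
\end{itemize}

A {\em module} is either a single comparator, or a set of wires together with a sequence of modules on subsets of these wires.
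Its {\em width} is its number of wires.
For an integer $\mu\ge1$, take the maximal modules of width at most $2^\mu$ inside a given module (possibly the module itself).
Their total width, divided by the width of the given module, is its number of {\em $\mu$-passes}.

The {\em butterfly} of depth $t$ has wires indexed by $\{0,1\}^t$.
Its $i$-th layer compares the wires that differ only in bit $i$, and sends the minimum to the wire where that bit is 0.
It sorts any increasing sequence followed by a decreasing one~\cite{Batcher}.
Its first $\lceil t/2\rceil$ layers form disjoint butterflies, and so do its other layers.
Splitting it recursively in this way gives a module with at most $1+2t/\mu$ $\mu$-passes.

\section{Our network}

Like SquareSort, our network sorts short columns recursively and then distributes the items into buckets.
Here the buckets have fixed sizes, and the distribution is done by shallow networks that we call {\em splitters}.
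A splitter is good only on a typical input.
However, few 0-1 vectors have all their columns sorted, so one wiring is good for all of them.
This way of turning average-case networks into worst-case ones follows Leighton and Plaxton~\cite{LP}.

Splitters misplace a few items, and repairing the errors after every distribution would be too expensive.
We let them accumulate over many distributions.
Later splitters push the misplaced items towards the ends of their buckets, which we call the {\em margin}.
The wires outside the margin end up exactly sorted.
The margin is small enough to be sorted by a slow network, and one merge finishes the job.

\subsection{Detailed description of MarginSort}

The network has a parameter $\rho\ge\rho_0$, where $\rho_0$ is a large constant.
Algorithm~\ref{alg} describes it.
At any moment the wires are partitioned into intervals of the same length $2^v$, called {\em buckets}.
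An {\em $\varepsilon$-splitter} for a set $\mathcal X\subseteq\{0,1\}^N$ is a network whose output on each $x\in\mathcal X$ differs from the sorted version of $x$ in at most $\varepsilon N$ positions.

\begin{algorithm}[ht]
\caption{$\MarginSort(w)$}\label{alg}
\KwIn{$2^w$ wires.}
\KwOut{The items on the wires are sorted.}
\lIf{$w\le\rho$}{apply the AKS network and return}
$a=\lceil w/\sqrt\rho\,\rceil$, \ $b=\lceil3\log w\rceil$, \ $\delta=2^{-b}$, \ $v=w$\;
\While(\tcp*[f]{one phase}){$v>a$}{
  Cut each bucket into columns of $2^a$ wires and sort each by $\MarginSort(a)$\;
  $u=a$\;
  \While(\tcp*[f]{one round}){$u\ge a/\log^2w$}{
    $f=\lfloor u/10\rfloor$\;
    Apply to each bucket a $\delta2^{-f}$-splitter for the 0-1 vectors it can hold now\;
    Cut each bucket into $2^f$ equal {\em children}, which are the new buckets\;
    $v=v-f$, \ $u=u-f$\;
  }
}
Sort each bucket by $\MarginSort(v)$\;\label{l-last}
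Sort the margin in decreasing order by Batcher's network\;
Apply a butterfly of depth $w$ to the core followed by the margin\;
\end{algorithm}

The {\em core} of a bucket sorted on line~\ref{l-last} consists of its wires except the first and the last $\delta$ fraction.
The core of any other bucket is the concatenation of the cores of its children, except the first and the last $\delta$ fraction of the children.
The last two lines refer to the core of the initial bucket, and the {\em margin} is its complement.

For $w>\rho\ge\rho_0$ we have $\sqrt w\le a\le2w/\sqrt\rho$ and $a/\log^2w\ge20b$.
So every round starts with $v>u\ge20b$, has $f\ge u/20\ge b$, and ends with $v>b$.
In particular, all the $\delta$ fractions above are whole numbers.

\subsection{Splitters}

Our splitters are randomly wired butterflies.
The ranking property of the butterfly is from~\cite{LP}.
We include a short proof, using a potential that is also familiar from the study of polar codes.

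\begin{lemma}\label{l-split}
Let $N=2^v$, $\varepsilon=2^{-h}$ and $t=5(h+1)\le v$, where $h$ is a positive integer.
If $\mathcal X\subseteq\{0,1\}^N$ satisfies $|\mathcal X|\cdot(N+1)<\exp(\varepsilon^2N/8)$, then $\mathcal X$ has an $\varepsilon$-splitter consisting of disjoint butterflies of depth $t$.
\end{lemma}

\begin{proof}
Feed $N/2^t$ disjoint butterflies with independent bits, each equal to 1 with probability $p$.
Every comparator receives two independent bits with the same probability $q$ of being 1.
For its outputs the probabilities are $q^2$ and $2q-q^2$.
Put $\psi(q)=\sqrt{q(1-q)}$.
By the Cauchy--Schwarz inequality,
\[
\psi(q^2)+\psi(2q-q^2)=\psi(q)\left(\sqrt{q(1+q)}+\sqrt{(1-q)(2-q)}\right)\le\sqrt3\,\psi(q).
\]
So if output $i$ is 1 with probability $q_i(p)$, then $\sum_i\psi(q_i(p))\le\frac N2(3/4)^{t/2}\le\varepsilon N/4$.

Each $q_i$ is an increasing bijection of $[0,1]$.
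Order the outputs by non-increasing $q_i^{-1}(1/2)$.
Then for every $p$, the indicator vector $z_p$ of $\{i:q_i(p)>1/2\}$ is sorted.
Since $\min(q,1-q)\le\psi(q)$, the expected distance of the output from $z_p$ is at most $\varepsilon N/4$.
By (F3), one input bit changes this distance by at most one.
By the bounded differences inequality~\cite{McD}, the distance exceeds $\varepsilon N/2$ with probability at most $\exp(-\varepsilon^2N/8)$.

Now let $x\in\mathcal X$ have $pN$ ones.
A uniformly random permutation of $x$ is distributed as the input above conditioned on having $pN$ ones, an event of probability at least $1/(N+1)$.
By the union bound, some fixed permutation of the inputs brings the output on every $x\in\mathcal X$ within distance $\varepsilon N/2$ of its vector $z_p$.
The numbers of ones in $x$ and $z_p$ then differ by at most $\varepsilon N/2$, so $z_p$ is within distance $\varepsilon N/2$ of the sorted version of $x$.
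\end{proof}

The lemma applies in every round, with $h=b+f$.
Indeed, $t=5(b+f+1)\le u<v$.
The content of a bucket is determined by the content of its ancestor just after the columns were sorted in the current phase.
The difference $v-u$ is constant during a phase, so that ancestor has $2^{v-u}$ columns, and $|\mathcal X|\le(2^a+1)^{2^{v-u}}$.
Hence
\[
\ln\bigl(|\mathcal X|(N+1)\bigr)\le2w\cdot2^{v-u}<2^{u-2f-2b-3}\cdot2^{v-u}=\varepsilon^2N/8.
\]

\subsection{Evaluating a module in external memory}

Arbitrary wirings make poor use of memory blocks.
We avoid the problem by running many copies of a module side by side.

\begin{lemma}\label{l-eval}
For all large $n$ there is a power of two $m\le\sqrt n$ with the following property.
Every sorting module of width $m$ with $S$ comparators yields a comparator program for $n$ items with $O(n)$ cells and $O(nS/m)$ instructions.
Whenever $\max(64,B^2)\le M\le n$, the program makes $O(Pn/B)$ IOs, where $P$ is the number of $\mu$-passes of the module for $\mu=\lfloor\log(\sqrt M/4)\rfloor$.
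\end{lemma}

\begin{proof}
ColumnSort~\cite{Leighton} sorts a $p\times q$ matrix, where $q$ divides $p$ and $p\ge2q^2$, by sorting all columns four times.
Its other steps are two transpositions, a shift by half a column with padding by $\pm\infty$, and the inverse shift.
Pad the input with $+\infty$ to a power of two.
Apply ColumnSort with columns of length $\Theta(n^{2/3})$, and sort these columns by ColumnSort with columns of length $m=\Theta(n^{4/9})$, all lengths being powers of two.
This leaves 16 tasks, each of which is to sort $s=\Theta(n/m)\ge m$ lists of length $m$.
For each task we transpose the lists into an $m\times s$ array stored by rows, with one row per wire.
Afterwards we put the rows in the output order of the module and transpose back.
All these movements can be made by swaps into fresh arrays.
Together they take $O(n)$ instructions and $O(n/B)$ IOs, since a $p\times q$ matrix can be transposed cache-obliviously with $O(1+pq/B)$ IOs~\cite{FLPR}.

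To {\em run} a module of width $K$ on an interval $J$ of at least $K$ columns, cut $J$ into intervals with lengths in $[K,2K)$ and treat them from left to right.
If the module is a comparator, apply it to each column of the current interval.
Otherwise run its submodules in order on the current interval.
We run the whole module on all $s$ columns.

Consider a maximal module of width $K\le2^\mu$ that is run on $J$.
While it treats one interval, it touches at most $K(2K/B+2)\le M/B$ blocks.
These fit in the cache, so the run costs $O(K(|J|/B+1))$ IOs.
If this is the whole module, the cost is $O(n/B)$, because $m\le\sqrt n\le n/B$.
Otherwise $|J|$ is at least the width of the parent module, so $|J|>2^\mu\ge B/8$ and the run costs $O(K|J|/B)$.
The intervals $J$ on which a given module is run partition the columns.
The total cost is therefore $O(Pms/B)=O(Pn/B)$.
\end{proof}

Chv\'atal~\cite{Chvatal} extended the AKS construction: for $2\le K\le m$, one can sort $m$ items by $O(\log_Km)$ layers of disjoint sorters of at most $K$ items each.
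Take $K=\min(m,2^\mu)$ and make each sorter a module.
(For $M<64$ use the AKS network directly.)
We obtain:

\begin{corollary}\label{c-aware}
For every $n$ and $M$ with $4\le M\le n$, some comparator program sorts $n$ items with $O(\frac nB\log_Mn)$ IOs for this $M$ and all $B\le\sqrt M$.
\end{corollary}

\section{Analysis of MarginSort}

We view $\MarginSort(w)$ as a module whose submodules are its recursive calls, its butterflies, and its remaining comparators.
Fix $\mu$, and let $P(w)$ be its number of $\mu$-passes.
We will establish
\begin{equation}\label{rec}
P(w)\le
\begin{cases}
1,&w\le\mu,\\
O(w),&\mu<w\le\rho,\\
\sum_iP(w_i)+O\bigl(w/\mu+\sqrt\rho\log\log w\bigr),&w>\max(\mu,\rho),
\end{cases}
\end{equation}
where the sum has $O(\sqrt\rho)$ terms, $w_i\le2w/\sqrt\rho$, and $\sum_iw_i\le w(1+2/\log^2w)$.
From this we derive the upper bounds in Theorems~\ref{t-main} and~\ref{t-trade}.

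\begin{theorem}\label{t-upper}
For all large $n$ and every $\rho\ge\ell(n)$, some comparator program sorts $n$ items with overhead $O(\rho)$, using $O(n)$ cells and
$O\bigl(n\log n\cdot(1+\frac{\log\log n}{\log\rho})\bigr)$ instructions.
\end{theorem}

We begin with correctness.

\begin{proposition}
$\MarginSort(w)$ is a sorting network.
\end{proposition}

\begin{proof}
By induction on $w$ the recursive calls sort, and by (F1) we may take a 0-1 input.
We prove two claims about each bucket, by induction from the smallest buckets upwards.
Both describe its core just after line~\ref{l-last}.
\begin{enumerate}
\item If at most a $\delta$ fraction of the bucket are ones, its core has only zeros. The same holds with zeros and ones exchanged.
\item Its core is sorted.
\end{enumerate}
Both claims are clear for the buckets sorted on line~\ref{l-last}.
For any other bucket, the output of the splitter differs from the sorted vector in at most $\delta2^{v-f}$ positions, which is a $\delta$ fraction of one child.
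So the first claim applies to every child on which the sorted vector is constant, and the core of that child holds this constant.
If the bucket has at most a $\delta$ fraction of ones, the sorted vector is zero on all children that contribute to the core.
This proves the first claim.
In general the sorted vector is zero on some initial children, non-constant on at most one child, and one on the rest.
The core of the exceptional child is sorted, which proves the second claim.

Thus the last butterfly receives an increasing sequence followed by a decreasing one, and sorts it.
\end{proof}

\subsection{Establishing recurrence~(\ref{rec})}

The first case holds by definition, and the second because the AKS network has $O(w2^w)$ comparators.
Let $w>\rho$.
Each phase decreases $v$ by at least $a(1-1/\log^2w)$, so there are $O(\sqrt\rho)$ phases.
The numbers $w_i$ are one copy of $a$ for each phase, and the final value of $v$.
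Each is at most $a$, and their sum is at most $w/(1-1/\log^2w)\le w(1+2/\log^2w)$.
Each of them stands for a layer of disjoint recursive calls covering all wires, which makes $P(w_i)$ passes.

A round decreases $u$ by at least $u/20$, so a phase has $O(\log\log w)$ rounds.
The butterflies of a round have depth at most $u\le20f$, and the values $f$ sum to at most $w$.
Hence all the butterflies, including the last one, have $O(w2^w)$ comparators and make $O(w/\mu+\sqrt\rho\log\log w)$ passes.

There are at most $w$ generations of buckets, so the margin has at most $2\delta w2^w\le2^{w+1}/w^2$ wires.
Batcher's network~\cite{Batcher} sorts $N$ items with $O(N\log^2N)$ comparators.
On the margin this is $O(2^w)$ comparators and $O(1)$ passes.
This proves~(\ref{rec}).

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
Apply Lemma~\ref{l-eval} to $\MarginSort(w)$ with $w=\log m$.
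For large $n$ we have $\rho\ge\rho_0$ and $\log w\le2\rho\log\rho$.

Form the tree of parameters with root $w$, in which a node $w'>\rho$ has its numbers $w_i$ as children.
It has $h=O(1+\log w/\log\rho)=O(\rho)$ levels, and a child is at most half of its parent.
By induction, any antichain in the subtree of $w'$ has sum at most $w'\prod_{1\le i\le\log w'}(1+2/i^2)$.
So every antichain has sum $O(w)$.

Apart from its recursive calls, a node $w'$ accounts for $O(w')$ comparators per wire.
Hence the module has $O(hw2^w)$ comparators, which gives the bound on instructions.

For $w>\mu$, unroll~(\ref{rec}).
The terms $w'/\mu$ sum to $O(hw/\mu)$.
The nodes in $(2^i\mu,2^{i+1}\mu]$ form an antichain, so there are $O(w/(2^i\mu))$ of them.
Thus $O(w/\mu)$ nodes exceed $\mu$.
An inner one contributes a further $O(\sqrt\rho\log\log w)=O(\rho)$, which includes one pass for each child that is at most $\mu$.
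A leaf contributes $O(\rho)$ as well.
So $P(w)=O(1+\rho w/\mu)$ in all cases.
For $M\ge64$ we have $\mu=\Theta(\log M)$, and Lemma~\ref{l-eval} gives $O(\rho\frac nB\log_Mn)$ IOs.
For $M<64$ it suffices that there are $O(\rho n\log n)$ instructions.
\end{proof}

\section{The lower bound}

Here we prove the lower bounds in Theorems~\ref{t-main} and~\ref{t-trade}.
A transfer of a block can be simulated by $B$ transfers of single cells, so it is enough to treat $B=1$.

\begin{theorem}\label{t-lower}
There is $c>0$ such that the following holds for all large $n$ and all $\rho\ge2$.
Suppose that a comparator program sorts $n$ items with at most $\rho n\log_Mn$ IOs for $B=1$ and every $M$ with $2^{\sqrt{\log n}}\le M\le n$.
Then $\rho\ge c\,\ell(n)$, and the program has size at least $cn\log n\cdot(1+\frac{\log\log n}{\log\rho})$.
\end{theorem}

List the comparators of the network in their order of evaluation.
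A {\em segment} is an interval of this list, and its {\em width} is the number of wires it touches.
A {\em segmentation} is a partition of the list into segments, and its {\em load} is the sum of their widths.
The theorem will follow from the next statement, which says that each scale of locality costs another $\Omega(n\log n)$ units of work.

\begin{proposition}\label{p-main}
Let $n$ be large and $1\le k\le\log\log n$.
Let $\mathcal S_0,\dots,\mathcal S_{k+1}$ be segmentations of a sorting network on $n$ wires, each refining or equal to the next.
Let $\mathcal S_j$ have load $L_j$ and widths at most $W_j$.
If
\[
L_1\le n\log^{3/4}n\qquad\text{and}\qquad L_{j+1}\log W_j\le\frac{n\log n}{100}\quad\text{for }1\le j\le k,
\]
then $L_0\log W_0\ge kn\log n/200$.
\end{proposition}

We build a random input digit by digit.
The next digit of an item includes $k$ random shifts, one for each of the nested segments in which that digit is first needed.
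Items that leave different segments of $\mathcal S_j$ are then misaligned.
To make much progress within a segment of $\mathcal S_{j+1}$, the network must bring together items from different segments of $\mathcal S_j$ whose digits agree.
We show that this costs a constant fraction of a digit per item, and that the costs for different $j$ are paid in different places.

Shifting the values of subnetworks against each other appears in Plaxton and Suel~\cite{PS94}.
Counting comparisons between unequal values appears in Kahale et al.~\cite{Kahale}.
Labels that grow on demand are a standard tool in adversary arguments, see e.g.~\cite{BCR}.

\subsection{Detailed description of the input}

The segments of $\mathcal S_j$ have {\em level} $j$, and those of level 0 are called {\em gates}.
Segments of different levels count as different objects.
An {\em edge} is a piece of a wire between consecutive gates that touch the wire, or before the first or after the last such gate.
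An item {\em visits} a segment if it is on one of its wires when the segment starts.
Two items {\em meet} at a gate if both visit it.
The total number of visits to segments of level $j$ is $L_j$, and $n\le L_{k+1}\le\dots\le L_1$.
All $o(\cdot)$ terms below depend only on $n$.

Put $Q=\lceil\log n\rceil$ and $D=\lfloor\log n/(4\log Q)\rfloor$.
Choose the following uniformly and independently:
\begin{itemize}
\item a {\em color} in $\{1,\dots,Q^5\}$ for each segment of level $1,\dots,k+1$;
\item a {\em shift} $r_{\beta,d}\in\{0,\dots,Q-1\}$ for each segment $\beta$ of level $1,\dots,k$ and each $d\le D$;
\item a {\em noise} $z_{x,d}\in\{0,\dots,Q-1\}$ for each item $x$ and each $d\le D$.
\end{itemize}

Each item $x$ starts with the empty label $\lambda_0(x)$.
Labels are ordered lexicographically.
In {\em stage} $d=1,\dots,D$, run the network on the labels $\lambda_{d-1}$.
Follow $x$ from its input until it first meets an item with the same label, and call that gate $g_d(x)$.
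Up to this gate the route of $x$ is unambiguous.
Let $\beta_j$ be the segment of level $j$ containing $g_d(x)$.
The $d$-th {\em tag} of $x$ is the list of colors of $\beta_1,\dots,\beta_{k+1}$, and its $d$-th {\em digit} is
\[
z_{x,d}+\sum_{j=1}^kr_{\beta_j,d}\ \in\{0,\dots,Q^2-1\}.
\]
If there is no such gate, $x$ is {\em dead} in stage $d$ and gets the tag $(1,\dots,1)$ and the digit 0.
Otherwise it is {\em alive}.
Appending the tag to $\lambda_{d-1}(x)$ gives the {\em class} $\kappa_d(x)$.
Appending the digit to the class gives $\lambda_d(x)$.

The input orders the items by $\lambda_D$, with ties broken by input position.
From now on, routes refer to this input.
By (F1), $g_d(x)$ is the first gate on the route of $x$ where it meets an item with the same $\lambda_{d-1}$.
So $g_1(x)\le g_2(x)\le\cdots$ in the order of evaluation, and dead items stay dead.
Let $\mathcal F_d$ consist of the colors and of the shifts and noises of the stages before $d$.
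It determines every $g_d(x)$, the route of $x$ up to $g_d(x)$ (the whole route if $x$ is dead), and the class $\kappa_d$ on every edge.

\subsection{Analysis of the labels}

\begin{lemma}\label{l-dead}
If $x$ is dead in stage $d$, no other item has the label $\lambda_{d-1}(x)$.
Only $o(n)$ items are dead in stage $D$.
\end{lemma}

\begin{proof}
Suppose that $y\ne x$ has the same label.
Refine $\lambda_{d-1}$ to a total order in which $x$ and $y$ are consecutive.
By (F2) they meet on that input.
But in every refinement $x$ follows the same route and meets no item with its label, a contradiction.

All but $o(n)$ items visit at most $s=\log^{4/5}n$ segments of level 1.
The sequence of tags of such an item has at most $s+1$ constant runs.
So its label $\lambda_D$ has at most $(DQ^{5(k+1)})^{s+1}Q^{2D}\le n^{1/2+o(1)}$ possible values.
Dead items have distinct labels, and the lemma follows.
\end{proof}

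The purpose of the tags is to keep early items from acting as pivots for late ones.
Let $\beta$ have level $j\ge1$.
We say that $x$ {\em intrudes} into $\beta$ in stage $d$ if $x$ visits $\beta$, the gate $g_d(x)$ precedes $\beta$, and the $j$-th color in the $d$-th tag of $x$ is the color of $\beta$.
Let $I_{d,j}$ be the number of such pairs $(x,\beta)$.

\begin{lemma}\label{l-intr}
$\E[I_{d,j}]\le n/Q^4$.
\end{lemma}

\begin{proof}
We first show that the labels can be revealed in one sweep over the gates.
On reaching a gate $g$, the sweep knows the positions of all items.
For each item $x$ it knows the {\em current label} $\lambda_i(x)$, where $i$ is the last stage with $g_i(x)<g$, or $i=0$ if there is none.

At $g$ we repeat the following step while possible.
Take a visitor $x$ whose current label $\lambda_i(x)$, with $i<D$, is a prefix of the current label of another visitor (equality allowed).
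Then $g_{i+1}(x)=g$.
Extend the current label of $x$ to $\lambda_{i+1}(x)$, which uses only its noise and the colors and shifts of segments containing $g$.
When no step is possible, the current labels of any two visitors either differ in some position or are both complete.
So no visitor needs a further extension at $g$, and the order of the visitors is known.
This determines their positions after $g$.

The sweep does not read the color of $\beta$ before it reaches $\beta$.
By then it knows which items visit $\beta$, which of them have $g_d(x)$ before $\beta$, and the $d$-th tags of the latter.
Each of them intrudes with probability $Q^{-5}$.
Hence $\E[I_{d,j}]\le L_j/Q^5\le n/Q^4$.
\end{proof}

Next we set up the accounting.
A {\em node} of stage $d$ is a pair $\nu=(g,\kappa)$, where $g$ is a gate and $\kappa$ is the class $\kappa_d$ of some visitor of $g$.
Let $m_\nu$ be the number of visitors of class $\kappa$.
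Let $H_\nu$ be the entropy, in nats, of the empirical distribution of their $d$-th digits.
The node is incident to the $m_\nu$ incoming and $m_\nu$ outgoing edges of $g$ that carry class $\kappa$.
Its {\em type} is the largest level $j\ge1$ at which the segment containing $g$ has a color different from the $j$-th color in the last tag of $\kappa$.
If there is no such level, the type is 0.
The nodes, their incidences and their types are determined by $\mathcal F_d$.
Put
\[
C_{d,j}=\sum_{\nu\text{ of stage $d$ and type $j$}}m_\nu H_\nu .
\]

\begin{lemma}\label{l-budget}
$\sum_{d=1}^D\sum_{j=1}^kC_{d,j}\le L_0\ln W_0$.
\end{lemma}

\begin{proof}
For a visitor $x$ of $g$, let $N_d(x,g)$ be the number of visitors of $g$ with the label $\lambda_d(x)$.
For a node $\nu$ of stage $d$ at $g$, the quantity $m_\nu H_\nu$ is the sum of $\ln(m_\nu/N_d(x,g))$ over its items $x$.
Since $m_\nu\le N_{d-1}(x,g)$, the terms of a fixed pair $(x,g)$ over all stages sum to at most $\ln N_0(x,g)\le\ln W_0$.
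There are $L_0$ such pairs, and each node has only one type.
\end{proof}

\subsection{Analysis of the cost of links}

Fix a stage $d$ and a level $j\in\{1,\dots,k\}$.
An {\em exit} of a segment $\beta$ of level $j$ is an edge that leaves $\beta$ carrying an item $x$ such that $g_d(x)$ lies in $\beta$, or $x$ intrudes into $\beta$ in stage $d$.
Equivalently, the edge leaves $\beta$, its class has the color of $\beta$ at level $j$, and its item $x$ has already passed $g_d(x)$.
So the set of exits is determined by $\mathcal F_d$.

A {\em link} is a walk in the undirected graph of nodes of stage $d$, with no repeated edge, such that
\begin{itemize}
\item its first and last edges are exits of two different segments of level $j$;
\item all its edges carry the same label $\lambda_d$;
\item all its inner nodes have type $j$.
\end{itemize}
Let $F_{d,j}$ be the maximum number of edge-disjoint links.
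The next lemma is the main technical step.

\begin{lemma}\label{l-cost}
$\displaystyle\E[C_{d,j}]\ge\frac{\ln(Q/4)}6\left(\frac{\E[F_{d,j}]}2-\frac{2n}Q\right)$.
\end{lemma}

\begin{proof}
Let $X_e$ be the $d$-th digit on the edge $e$.

\medskip\noindent{\em Step 1: exits follow the shift of their segment.}
Take a segment $\beta$ of level $j$.
At its start, replace the digit of every intruder by $r_{\beta,d}$.
Run $\beta$ on the resulting pairs (class, digit), and let $Y_e$ be the digit on an exit $e$.

A visitor $x$ whose class has the color of $\beta$ at level $j$ is of one of three kinds.
It has $g_d(x)$ in $\beta$, or it is an intruder, or it meets no item of its class in $\beta$.
Items of the third kind follow routes determined by $\mathcal F_d$ and do not use exits.
Their digits do not affect $Y_e$, and neither do the digits in classes of other colors.
In the modified run, changing $r_{\beta,d}$ moves all digits of the first two kinds by the same amount, so it changes no comparison among them.
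Hence $Y_e-r_{\beta,d}$ is determined by $\mathcal F_d$, the noises of stage $d$, and the shifts of stage $d$ at levels other than $j$.

The true and the modified run have the same class on every wire.
By (F3), $\sum_e|X_e-Y_e|$ over the exits of $\beta$ is at most $Q^2$ times the number of intruders.
By Lemma~\ref{l-intr}, the expected number of exits with $X_e\ne Y_e$, over all segments of level $j$, is at most $n/Q^2$.

\medskip\noindent{\em Step 2: a potential on edges.}
Let $\mathcal A$ contain each segment of level $j$ with probability $1/2$, independently of everything else.
Let $\mathcal G$ consist of $\mathcal F_d$, $\mathcal A$, and all the choices of stage $d$ except the shifts $r_{\beta,d}$ with $\beta\in\mathcal A$.
Let $p_e$ be the distribution of $X_e$ given $\mathcal G$.
The potential of $e$ is $\ln p_e(X_e)$.

Call an exit {\em bad} if $X_e\ne Y_e$ or $\Pr[X_e\ne Y_e\mid\mathcal G]>1/Q$.
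By Markov's inequality, the expected number of bad exits is at most $(1+Q)n/Q^2\le2n/Q$.
Let $e$ be an exit of $\beta$ that is not bad.
If $\beta\in\mathcal A$, then $Y_e$ is uniform on $Q$ values given $\mathcal G$, so $p_e(X_e)\le2/Q$.
If $\beta\notin\mathcal A$, then $Y_e$ is determined by $\mathcal G$, so $p_e(X_e)\ge1/2$.

Fix a maximum family of edge-disjoint links without looking at $\mathcal A$.
Call a link of the family {\em steep} if neither of its end edges is bad and exactly one of its two segments is in $\mathcal A$.
The expected number of steep links is at least $\E[F_{d,j}]/2-2n/Q$.
The potentials at the two ends of a steep link differ by at least $\ln(Q/4)$.

\medskip\noindent{\em Step 3: changing the potential costs entropy.}
For a node $\nu$, let $p_\nu$ be the average of $p_e$ over its incoming edges.
A gate permutes its items, so $p_\nu$ is also the average over its outgoing edges.
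For $e$ incident to $\nu$, put
\[
\Delta(e,\nu)=\bigl|\ln p_e(X_e)-\ln p_\nu(X_e)\bigr|.
\]
If a link passes through $\nu$ from $e$ to $e'$, then $X_e=X_{e'}$, and the potential changes by at most $\Delta(e,\nu)+\Delta(e',\nu)$.
Our links use each pair $(e,\nu)$ at most once.
Therefore
\begin{equation}\label{e-steep}
\sum_{\nu\text{ of type }j}\ \sum_{e\text{ incident to }\nu}\Delta(e,\nu)\ \ge\ \ln(Q/4)\cdot(\text{number of steep links}).
\end{equation}

Now condition on $\mathcal G$ and fix $\nu$.
Let $X$ be the vector of digits on its incoming edges.
Let $U$ be a uniformly random incoming edge, independent of $X$, so that $X_U$ has distribution $p_\nu$.
Using $|y|=y+2\max(-y,0)$ and $p\ln(q/p)\le q-p$, we get for each incoming edge $e$
\begin{align*}
\E[\Delta(e,\nu)]&\le\mathrm{KL}(p_e\,\|\,p_\nu)+2\sum_v\max\bigl(p_\nu(v)-p_e(v),0\bigr)\\
&\le\mathrm{KL}(p_e\,\|\,p_\nu)+2\Pr[X_e\ne X_U].
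\end{align*}
The average of the divergences over $e$ is the mutual information
\[
I(U;X_U)\le I(U;X_U,X)=H(X_U\mid X)=\E[H_\nu].
\]
Let $f_e$ be the fraction of entries of $X$ that equal $X_e$.
Then $\Pr[X_e\ne X_U]=\E[1-f_e]\le\E[-\ln f_e]$, and the average of the last expression over $e$ is again $\E[H_\nu]$.
So the incoming edges contribute at most $3m_\nu\E[H_\nu]$, and by the same argument so do the outgoing edges.
Thus the left side of~(\ref{e-steep}) has expectation at most $6\E[C_{d,j}]$, and the lemma follows from Step 2.
\end{proof}

\subsection{Analysis of the number of links}

\begin{lemma}\label{l-links}
For every $j\in\{1,\dots,k\}$ we have $\sum_{d=1}^D\E[F_{d,j}]\ge nD/4$.
\end{lemma}

\begin{proof}
Put $t=\lceil\log W_j/\log Q\rceil$.
The assumptions of Proposition~\ref{p-main} give $L_1=o(nD)$ and
\begin{equation}\label{e-t}
tn\le tL_{j+1}\le(0.04+o(1))\,nD.
\end{equation}
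Fix $d\le D-t-1$ and let $d'=d+t$.
Call an item $x$ {\em regular} if
\begin{enumerate}
\item[(a)] it is alive in stage $D$;
\item[(b)] $g_d(x)$ and $g_{d'}(x)$ lie in the same segment of level $j+1$;
\item[(c)] $g_{d'}(x)$ and $g_{d'+1}(x)$ lie in the same segment of level 1;
\item[(d)] no item $y\ne x$ with $g_d(y)$ in the same segment of level $j$ as $g_d(x)$ has $\lambda_{d'}(y)=\lambda_{d'}(x)$;
\item[(e)] in stage $d$ it intrudes into no segment of level $j$.
\end{enumerate}
Let $Z_d$ be the number of irregular items.

\medskip\noindent{\em Step 1: most items are regular.}
By Lemmas~\ref{l-dead} and~\ref{l-intr}, conditions (a) and (e) fail for $o(n)$ items in expectation.
In (d), $\mathcal F_d$ determines at most $W_j$ candidates $y$ for each $x$.
As long as $x$ and $y$ have equal labels, both are alive, and the noise makes their next digits agree with probability at most $1/Q$.
So (d) fails with probability at most $W_jQ^{-t-1}\le1/Q$.
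As the stage grows, the gate of $x$ moves forward along its route.
Each move to a new segment of level $j+1$ violates (b) for at most $t$ values of $d$.
Each move to a new segment of level 1 violates (c) for at most one value.
Hence
\begin{equation}\label{e-Z}
\sum_d\E[Z_d]\le tL_{j+1}+L_1+o(nD)\le(0.04+o(1))\,nD.
\end{equation}

\medskip\noindent{\em Step 2: pairing the items.}
Define a graph $\Gamma$ whose vertices are the pairs $(g,\lambda)$ of a gate and a label of stage $d'$.
Suppose that an edge of the network joins gates $g<g'$ in the same segment of level 1, and carries an item $y$ with $g_{d'}(y)\le g$.
Then this edge joins $(g,\lambda_{d'}(y))$ and $(g',\lambda_{d'}(y))$ in $\Gamma$.
Each item $x$ that is alive in stage $d'$ puts a token on the vertex $(g_{d'}(x),\lambda_{d'}(x))$.

Let $x$ be regular, and let $\gamma$ be the segment in (c).
At $g_{d'+1}(x)$ it meets an item $y$ with the same label $\lambda_{d'}$, and $g_{d'}(y)\le g_{d'+1}(x)$.
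If $g_{d'}(y)$ lies in $\gamma$, the routes of $x$ and $y$ connect their tokens in $\Gamma$.
Otherwise $y$ intrudes into $\gamma$ in stage $d'$, and its whole route within $\gamma$ lies in the component of the token of $x$.
So at most $I_{d',1}$ regular items have the only token of their component.

In a connected graph, any even number of tokens can be paired up by edge-disjoint paths, possibly of length zero.
(Choose the pairs and paths of least total length. If two paths shared an edge, re-pairing their four ends would shorten them.)
Do this in every component of $\Gamma$, omitting one token where their number is odd.
We obtain at least $(n-Z_d-I_{d',1})/3$ pairs.
Discard the at most $Z_d$ pairs that contain an irregular item.

\medskip\noindent{\em Step 3: each remaining pair gives a link.}
Let $x,y$ be such a pair.
They have the same label $\lambda_{d'}$, hence the same $\lambda_d$ and the same class $\kappa=\kappa_d$.
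Their tokens and their path lie in one segment $\gamma$ of level 1.
Let $\beta$ and $\beta'$ be the segments of level $j$ containing $g_d(x)$ and $g_d(y)$.
They have the same color, and they are different by (d).
The segment $\gamma$ does not lie in $\beta$, since then $y$ would intrude into $\beta$.
Symmetrically, it does not lie in $\beta'$.

Take the route of $x$ from its exit from $\beta$ to $g_{d'}(x)$, then the path in $\Gamma$, and then the route of $y$ backwards from $g_{d'}(y)$ to its exit from $\beta'$.
All these edges carry the same label $\lambda_d$.
By (b), the inner gates of this walk lie in the segment of level $j+1$ that contains $g_d(x)$ and $g_d(y)$.
So their colors above level $j$ agree with the last tag of $\kappa$.
Each of their segments of level $j$ is visited by $x$ after $\beta$ or by $y$ after $\beta'$, so by (e) its color disagrees with the tag.
Thus all inner nodes have type $j$.

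No edge is used twice in these walks.
Indeed, the pieces of routes belong to different items, and each piece precedes the gate $g_{d'}$ of its item.
Every edge of $\Gamma$ follows the gate $g_{d'}$ of its item, and the paths in $\Gamma$ are edge-disjoint.
So the walks are edge-disjoint links, and
\[
F_{d,j}\ge\frac{n-4Z_d-I_{d',1}}3 .
\]
Sum this over $d\le D-t-1$ and use~(\ref{e-t}), (\ref{e-Z}) and Lemma~\ref{l-intr}.
The expected total is at least $(0.96-0.16-o(1))\,nD/3\ge nD/4$.
\end{proof}

\subsection{Proof of the main theorem}\label{s-final}

\begin{proof}[Proof of Proposition~\ref{p-main}]
By Lemmas~\ref{l-cost} and~\ref{l-links}, for each $j\in\{1,\dots,k\}$,
\[
\sum_{d=1}^D\E[C_{d,j}]\ge\frac{\ln(Q/4)}6\left(\frac18-\frac2Q\right)nD=(1-o(1))\,\frac{n\ln n}{192}.
\]
Summing over $j$ and applying Lemma~\ref{l-budget} gives $L_0\ln W_0\ge kn\ln n/200$ for large $n$.
\end{proof}

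\begin{proof}[Proof of Theorem~\ref{t-lower}]
We may round $\rho$ up to an integer.
Every sorting network has size at least $\log n!$, so both claims hold if $\rho>\log^{1/5}n$.
Assume that $\rho\le\log^{1/5}n$.
Put
\[
\mu_j=\bigl\lceil\sqrt{\log n}\,\bigr\rceil\cdot(1600\rho)^{j-1},\qquad M_j=2^{\mu_j},\qquad T_j=\frac{\rho n\log n}{\mu_j},
\]
and let $k$ be the largest integer with $\mu_{k+1}\le\log n$.
Then $1\le k\le\log\log n$ and $k=\Omega(\log\log n/\log\rho)$.

For $1\le j\le k+1$, run the program with a cache of size $M_j$.
It reads a cell into the cache at most $T_j$ times.
Cut the run into at most $2T_j/M_j$ pieces with at most $M_j$ reads each.
A wire compared in a piece is in the cache when the piece starts or is brought in by one of its reads.
So a piece touches at most $W_j=2M_j$ wires.
Let $\mathcal S_j$ be the segmentation given by the cuts for all of $M_j,\dots,M_{k+1}$.
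It has at most $\sum_{i\ge j}2T_i/M_i\le4T_j/M_j$ segments, so $L_j\le8T_j$.
Hence
\[
L_1\le8n\log^{0.7}n\le n\log^{3/4}n,\qquad
L_{j+1}\log W_j\le16\rho\,\frac{\mu_j}{\mu_{j+1}}\,n\log n=\frac{n\log n}{100}.
\]

We apply Proposition~\ref{p-main} twice.
First let $\mathcal S_0$ consist of the single comparators.
Then $W_0=2$ and $L_0$ is twice the size, so the size is at least $kn\log n/400$.
This is the second claim.
Next let $\mathcal S_0=\mathcal S_1$.
Then $16\rho n\log n\ge L_1\log W_1\ge kn\log n/200$.
So $\rho\log\rho=\Omega(\log\log n)$, which gives $\rho=\Omega(\ell(n))$.
\end{proof}

Finally we explain how the bound of Plaxton and Suel~\cite{PS00} follows.
Each layer of a shuffle-unshuffle network acts along one dimension of a hypercube.
So any $t$ consecutive layers fall into independent parts on at most $2^t$ wires.
Halve the sequence of layers recursively and evaluate these parts one at a time.
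For depth $T$ and $B=1$, this takes $O(n(1+T/\log M))$ IOs for every $M$.
Theorem~\ref{t-lower} then gives $T=\Omega(\ell(n)\log n)$.

\end{document}
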